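# Distributed Optimization with Time-varying Costs: Network-independent Error Exponents and a Sampling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents tracks the minimizer of a sum of time-varying strongly convex costs on $\mathbb R^n$. The agents sample local derivatives every $\delta$ time units and have $\bar k$ rounds per period. A round allows each agent one sample or one Hessian–vector product, and one vector message per link. We assume bounds on the condition number and Hessian Lipschitz constant $L$ of the total cost, and on the derivatives of the optimal trajectory. We bound, from both sides, the logarithm of the smallest error that deterministic algorithms can guarantee in all dimensions. Both bounds come from one water-filling formula, in which the graph does not appear. The algorithm requires $\delta$ or $L$ to be small. For analytic trajectories the bounds agree to leading order as $\delta\to0$, including the constant, so every fixed connected network attains the exponent of the best centralized solver. For band-limited trajectories and small $L>0$, exact asymptotic tracking is possible with $\bar k\ge n+3$ above twice the Nyquist rate, and impossible for every $\bar k$ below it. For quadratic costs, any rate above the Nyquist rate suffices.

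## I. INTRODUCTION

Consider $N$ agents on a connected graph, each holding a private cost $f^i$. All of them must follow

$$x^\star(t)=\arg\min_{x\in\mathbb R^n}f(x,t),\qquad f=\frac1N\sum_{i=1}^Nf^i. \tag{1}$$

Cooperative localization and regression on streaming data have this form. Esteki and Kia [1] proposed an architecture for (1) that needs neither signum feedback nor matrix inversion. The agents sample their gradients and Hessians with period $\delta$. They then spend $\bar k$ rounds of vector messages and Hessian–vector products on the global Newton direction. The simulations in [1] improve with $\bar k$, but the error bound proved there depends on neither $\bar k$ nor $\delta$. We ask how much accuracy these two resources can buy, and whether they can give exact tracking.

Exact tracking is known with signum feedback and continuous communication [2], and with an internal model of the time variation [3]. Without these, prediction–correction methods have errors polynomial in $\delta$, both centrally [4] and over networks [5]. The closest algorithm to ours is the centralized method of Kamijima, Marumo and Takeda [6]. It extrapolates past solutions and attains $O(\delta^p)$ for any fixed $p$. The closest lower bound is that of Madden, Becker and Dall'Anese [7], for minimizers of bounded speed. They match it up to a constant by iterating on stale samples. Limits on the convergence rate of linear algorithms with internal models appear in [8], [9]. For static distributed problems, the optimal number of rounds is proportional to the diameter of the graph [10].

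We show that the diameter factor disappears from the tracking exponent. Let $\kappa$ bound the condition number of $f$, and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad c=\log\frac1\rho .$$

Any given bounds on the derivatives of $x^\star$ determine a convex function $\Phi$, defined in (4) below. Set

$$E(\beta)=\max\{\mu-\delta\Phi(\mu):\ \mu\ge0,\ \ \delta\Phi(\mu)\le c\bar k,\ \ \delta\Phi(\mu)\le\beta\mu\}. \tag{2}$$

Let $\varepsilon^\star$ be the best error that deterministic algorithms, in exact arithmetic, can guarantee in all dimensions. For costs with $L$-Lipschitz Hessians, $L>0$, Theorems III.1 and III.2 give

$$(1-\eta)E(\beta_-)-O(D\log D+1)\le\log\frac1{\varepsilon^\star}\le(1+\eta)E(\beta_+)+O(1).$$

Here $\eta\in(0,1)$ and $0<\beta_-<\frac12<\beta_+<1$ are arbitrary but fixed, and $D$ is the diameter. The left inequality requires $L$ or $\delta$ to be small, depending on $D$. The right one holds even with unlimited communication. Theorem III.3 derives exact leading constants for analytic and band-limited trajectories, and a threshold for exact tracking at twice the Nyquist rate.

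The proofs build on several known ideas. The prediction–correction loop has the structure used in [6]. Our predictor is a windowed Wiener predictor [11]; see [12] for related predictors of band-limited sequences. The function $\Phi$ has the form of an $\varepsilon$-entropy per unit time [13]. Pipelining on a tree is standard [14], and latency is known to be a lower-order effect in some noise-dominated problems [15]. The converse uses a resisting oracle [16] and Nesterov's tridiagonal quadratic [17].

*Notations:* The graph is undirected, with $D=0$ when $N=1$. Norms are Euclidean, logarithms are natural, $a_+=\max\{a,0\}$, and $t_s=s\delta$. The spectrum of a bounded function on $\mathbb R$ is the support of its distributional Fourier transform. We use the following classical facts.

* **Bernstein's inequality** [18]. If $y$ is bounded with spectrum in $[-\lambda,\lambda]$, then $\|y^{(r)}\|_\infty\le\lambda^r\|y\|_\infty$.
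* **The Bohr–Favard inequality** [18], [19]. If $y$ and $y^{(r)}$ are bounded and the spectrum of $y$ misses $(-\lambda,\lambda)$, then $\|y\|_\infty\le\frac\pi2\lambda^{-r}\|y^{(r)}\|_\infty$.
* **Outer functions** [20]. Let $u\ge0$ be bounded and even on $[-\pi,\pi]$, with mean $\bar u$. There is a function $F$ with real Taylor coefficients such that $F$ and $1/F$ are bounded and analytic in the unit disk, $F(0)=e^{\bar u}$, and $\log|F|$ is the Poisson integral of $u$. We write $\tilde F(\varphi)=F(e^{-i\varphi})$, so that $|\tilde F|=e^u$ almost everywhere.
* **The Fejér window.** For $\mu\ge1$, the function $\chi(t)=\big(\frac{\sin(t/2\mu)}{t/2\mu}\big)^2$ has spectrum $[-1/\mu,1/\mu]$. It satisfies $0\le\chi\le\chi(0)=1$ and $\int\chi=\sum_{j\in\mathbb Z}\chi(t+j)=2\pi\mu$.

## II. PROBLEM SETTING

We keep the resources of [1] and allow any deterministic use of them. Each period $[t_s,t_{s+1})$, $s\ge0$, has $\bar k$ rounds. In a round, agent $i$ may send one vector in $\mathbb R^n$ to each neighbor. It may also perform one of two oracle operations.

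1. A *sample*, allowed only in the first round of a period. The agent chooses $x$, receives $\nabla_xf^i(x,t_s)$ and $\nabla_{xt}f^i(x,t_s)$, and stores $\nabla_{xx}f^i(x,t_s)$.
2. A *product* of any of its stored Hessians with a vector of its choice.

Stored Hessians are accessible only through products. Messages and oracle answers arrive at the end of the round. Memory and all other computation are unrestricted and exact. The agents know the graph and the constants in the assumptions below. The state $x^i(t)$ may be any function of $t$ and of what agent $i$ has received by time $t$.

Formula (2) can be read as follows. Suppose past minimizers are known to within $e^{-\mu}$. Prediction amplifies this error by about $e^{\delta\Phi(\mu)}$, which gives the objective in (2). Correction must undo the amplification. Since $\bar k$ products gain about $\rho^{\bar k}$, we get the first constraint. Since a Newton step squares the error, we get the second with $\beta=\frac12$. The network only delays the corrections, and a fixed delay will cost only a power of $\mu$.

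## III. MAIN RESULT

The algorithm uses every $q$-th sampling instant. Put $h=q\delta$, $K=q\bar k$ and $d=4D+2$. All agents keep the same state:

$$x^i(t)=\sum_{j=0}^{J}a_j\Big(\frac th-s+d\Big)\,\hat x_{s-d-j},\qquad t\in[sh,(s+1)h), \tag{3a}$$

$$\hat x_s=x^i(sh)-p_s,\qquad p_s\approx\Big(\sum_iH^i_s\Big)^{-1}\sum_ig^i_s. \tag{3b}$$

Here $g^i_s$ and $H^i_s$ are the local gradient and Hessian at $(x^i(sh),sh)$. The direction $p_s$ is computed by Chebyshev iteration, with several samples in progress at once. The scalar weights $a_j$ are constructed in Lemma III.2.

**Assumption III.1.** Each $f^i(\cdot,t)$ is strongly convex and twice continuously differentiable, and $\nabla_xf^i$ is differentiable in $t$. For constants $0<m<l$ and $L\ge0$, the total cost satisfies

$$mI\preceq\nabla_{xx}f\preceq lI,\qquad\|\nabla_{xx}f(x,t)-\nabla_{xx}f(y,t)\|\le L\|x-y\|.$$

We set $\kappa=l/m$. The local Hessians may differ and may vary in time.

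**Assumption III.2.** The trajectory $x^\star$ is defined on $\mathbb R$. Whenever $M_r<\infty$, it is $r$ times continuously differentiable and $\sup_t\|x^{\star(r)}(t)\|\le M_r$. Here $M_0=1$, some $M_r$ with $r\ge1$ is finite, and $\inf_{r\ge1}M_r^{1/r}>0$.

Costs satisfying both assumptions are *admissible*. Call $\varepsilon$ *achievable* if there is $T_0$ such that, for every $n$, some algorithm guarantees $\|x^i(t)-x^\star(t)\|\le\varepsilon$ for all admissible costs, all $i$ and all $t\ge T_0$. Let $\varepsilon^\star$ be the infimum of the achievable errors. The zero output shows that $\varepsilon^\star\le1$.

For $\omega,\mu\ge0$, define

$$w(\omega)=\sup_{r\ge0}\log\frac{\omega^r}{M_r},\qquad\Phi(\mu)=\frac1\pi\int_0^\infty(\mu-w(\omega))_+\,d\omega. \tag{4}$$

Then $w\ge0$ is nondecreasing and $\omega^re^{-w(\omega)}\le M_r$. Let $\omega_\mu=\max\{\omega:w(\omega)\le\mu\}$. Since $\log\omega_\mu=\inf_{r\ge1}(\mu+\log M_r)/r$, the map $\mu\mapsto\omega_\mu$ is positive, continuous and nondecreasing. Moreover $\Phi(0)=0$ and $\Phi'(\mu)=\omega_\mu/\pi$. Hence $\Phi$ is convex and $\Phi(\mu)/\mu$ is nondecreasing.

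We first show that the number of products available to each sample does not depend on the graph.

**Lemma III.1.** *Let $K\ge4$. Suppose that at each time $sh$ the agents sample at a common point, at distance $e_s$ from $x^\star(sh)$. By time $(s+d)h$ they can all know a vector $\hat x_s$ with*

$$\|\hat x_s-x^\star(sh)\|\le\frac{3L}{2m}e_s^2+2\rho^{K-3}e_s. \tag{5}$$

*If $K\ge n+3$, the last term can be omitted.*

*Proof.* Fix a rooted spanning tree of depth at most $D$, and let $\ell=2D+1$. Reserve the first round of each interval $[sh,(s+1)h)$ for sampling. Number the remaining rounds consecutively from zero.

In a *sweep* launched in round $k$, an agent at depth $j$ does three things. It forwards the root's vector to its children in round $k+j$. It performs its product in round $k+D$. If $j\ge1$, it sends the sum over its subtree to its parent in round $k+2D+1-j$. The root has the total before round $k+\ell$. Sweeps launched in different rounds never need the same directed edge or the same oracle simultaneously.

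Give sample $s$ the launch rounds

$$k\equiv s\pmod\ell,\qquad s(K-1)\le k<(s+\ell)(K-1).$$

There are $K-1$ of them, spaced $\ell$ apart, and different samples receive disjoint sets. The first sweep sums the gradients. The next $K-3$ multiply by $H=\frac1N\sum_iH^i_s$. The last broadcasts $\hat x_s$. All finish by time $(s+2\ell)h=(s+d)h$.

Let $p$ be the exact Newton direction. The exact Newton step has error at most $\frac L{2m}e_s^2$, so $\|p\|\le e_s+\frac L{2m}e_s^2$. Chebyshev iteration from zero gives $\|p_s-p\|\le2\rho^{K-3}\|p\|$ [21]. This proves (5). If $K-3\ge n$, the root uses conjugate gradients instead and obtains $p$ exactly. ∎

The next lemma shows that the prediction horizon affects only a polynomial factor.

**Lemma III.2.** *Let $\mu\ge1$ and $h\omega_\mu<\pi-1/\mu$. There are $J<\infty$ and real weights $a_j(\tau)$, $0\le\tau\le d+1$, with the following property. If $x$ satisfies Assumption III.2 and $\|y_j-x(t-jh)\|\le e^{-\mu}$ for $0\le j\le J$, then*

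$$\Big\|x(t+\tau h)-\sum_{j=0}^Ja_j(\tau)y_j\Big\|\le P(\mu):=C_1(1+\mu)^{d+2}e^{h\Phi(\mu)-\mu}. \tag{6}$$

*The constant $C_1$ is absolute, and the weights do not depend on $n$.*

*Proof.* Shift and rescale time so that $t=0$ and $h=1$. By taking inner products with unit vectors, we may assume that $x$ is scalar. On $[-\pi,\pi]$ put

$$u(\varphi)=\big(\mu-w((|\varphi|-1/\mu)_+)\big)_+,$$

and let $F$ be its outer function. We have $\bar u\le\mu$ and $\bar u\le\Phi(\mu)+1$.

On the circle $|z|=\varrho:=1/(1+\mu)$, the Poisson kernel is at most $1+2/\mu$. Hence $|F|\le e^{\bar u+2}$ there. At a point of $(-1,0)$, the Poisson kernel increases with $|\varphi|$, while $u$ is nonincreasing in $|\varphi|$. Chebyshev's integral inequality therefore gives $|F|\le e^{\bar u}$ on $(-1,0)$.

*The weights.* Expand $e^{i\tau\varphi}\tilde F(\varphi)=\sum_kb_ke^{ik\varphi}$ on $(-\pi,\pi)$. With the principal branch,

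$$b_k=\frac1{2\pi i}\int_{|z|=1}z^{k-\tau-1}F(z)\,dz.$$

Deform the contour to $|z|=\varrho$ together with the two sides of $[-1,-\varrho]$. Bounded convergence justifies this at the unit circle. For $k\ge1$,

$$|b_k|\le e^{\bar u+2}\Big(\varrho^{k-\tau}+\frac1\pi\int_\varrho^1v^{k-\tau-1}dv\Big)\le\frac2k\,e^{\bar u+2}\varrho^{-\tau}.$$

Thus $B=\sum_{k\ge1}b_ke^{ik\varphi}$ has normalized $L^2$ norm at most $\Gamma:=3e^{\bar u+2}(1+\mu)^{d+1}$. Since $1/F$ is bounded and analytic,

$$A(\varphi):=e^{i\tau\varphi}-\frac{B(\varphi)}{\tilde F(\varphi)}=\frac{\sum_{k\le0}b_ke^{ik\varphi}}{\tilde F(\varphi)}=\sum_{j\ge0}\alpha_je^{-ij\varphi}.$$

The $\alpha_j$ are real by conjugate symmetry, and $\|\alpha\|_2\le1+\Gamma\le2\Gamma$. Set $a_j(\tau)=\alpha_j\chi(j+\tau)$. By Cauchy–Schwarz,

$$\sum_j|a_j(\tau)|\le2\Gamma\sqrt{2\pi\mu}. \tag{7}$$

The same inequality gives a $J$, independent of $\tau$, with $\sum_{j>J}|a_j(\tau)|\le e^{-\mu}$.

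*The error.* Convolve $x$ with the de la Vallée Poussin kernel whose transform is one on $[-\pi,\pi]$ and zero outside $[-2\pi,2\pi]$. Call the result $\tilde x$. The kernel has $L^1$ norm at most $3$, so $|\tilde x^{(r)}|\le3M_r$. The Bohr–Favard inequality gives

$$|x-\tilde x|\le2\pi e^{-w(\pi)}\le2\pi e^{-\mu}.$$

Let $Y$ be the Fourier transform of $\chi(t-\tau)\tilde x(t)$. It is supported in $[-3\pi,3\pi]$. For fixed $\varphi$, the function

$$v\mapsto\int\chi(t-\tau)\tilde x(t+v)e^{-i\varphi t}dt$$

has spectrum within $1/\mu$ of $\varphi$. Its $r$-th derivative is bounded by $6\pi\mu M_r$, and its value at zero is $Y(\varphi)$. By Bohr–Favard again,

$$|Y(\varphi)|\le3\pi^2\mu\,e^{-w((|\varphi|-1/\mu)_+)}.$$

The exponential is at most $e^{u(\varphi)-\mu}$ for $|\varphi|\le\pi$, and at most $e^{-\mu}$ elsewhere. Extend $A$ periodically. Fourier inversion gives

$$\tilde x(\tau)-\sum_{j\ge0}a_j(\tau)\tilde x(-j)=\frac1{2\pi}\int_{-3\pi}^{3\pi}\big(e^{i\tau\varphi}-A(\varphi)\big)Y(\varphi)\,d\varphi.$$

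The first factor of the integrand has modulus $|B|e^{-u}$ on $[-\pi,\pi]$, and at most $1+|A|$ elsewhere. The integral is therefore $O(\mu\Gamma e^{-\mu})$. Now truncate at $J$, replace $\tilde x$ by $x$, and replace $x(-j)$ by $y_j$. By (7), these steps add $O(\mu\Gamma e^{-\mu})$. This proves (6). ∎

We call $\mu$ the *level* of the predictor. Combining the two lemmas gives the guarantee for (3).

**Theorem III.1.** *Let $\eta\in(0,1)$. Let $\beta\in(0,\frac12)$, or $\beta\in(0,1)$ if $L=0$. There are positive constants $L_0(m,l,\beta,D)$, $\delta_0(m,l,L,\beta,D)$ and $C(m,l,L,\beta,\eta)$ such that the following holds under Assumptions III.1 and III.2. If*

$$L\le L_0\quad\text{or}\quad M_1\delta\le\delta_0, \tag{8}$$

*then on every connected graph of diameter $D$,*

$$\log(1/\varepsilon^\star)\ge(1-\eta)E(\beta)-C(D+1)\log(D+2).$$

*Proof.* Write $\tilde D=(D+1)\log(D+2)$ and $E=E(\beta)$. Let $\mu^\circ$ attain the maximum in (2), so that $(1-\beta)\mu^\circ\le E\le\mu^\circ$. If $\mu^\circ<C\tilde D$, the claim follows from $\varepsilon^\star\le1$. So assume $\mu^\circ\ge C\tilde D$, with $C$ as large as needed below. Put $\gamma=\eta\beta(1-\beta)/4$.

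*Parameters.* We find $q$ and $\bar\mu\le\mu^\circ$ such that

$$\begin{aligned}h\omega_{\bar\mu}&\le(1-\gamma)\pi,&h\Phi(\bar\mu)&\le\beta\bar\mu,\\ h\Phi(\bar\mu)&\le cK-\gamma^3\mu^\circ,\qquad&\bar\mu-h\Phi(\bar\mu)&\ge E-2\gamma\mu^\circ.\end{aligned} \tag{9}$$

Suppose first that $c\bar k\ge\gamma^2\mu^\circ$. Take $q=1$, and let $\bar\mu$ be the largest $\mu\le(1-\gamma)\mu^\circ$ with $\delta\omega_\mu\le(1-\gamma)\pi$. The derivative of $\mu-\delta\Phi(\mu)$ is at most $1$ everywhere, and at most $\gamma$ where $\delta\omega_\mu>(1-\gamma)\pi$. Hence $\bar\mu$ exists, since otherwise $E\le\gamma\mu^\circ$. The same derivative bounds give the fourth inequality. The second and third follow from $\Phi(\bar\mu)\le(\bar\mu/\mu^\circ)\Phi(\mu^\circ)$.

Otherwise choose $q$ with $\gamma^2\mu^\circ\le cK\le2\gamma^2\mu^\circ$, and let $\bar\mu=(1-\gamma)\mu^\circ$. Then $h\Phi(\mu^\circ)\le cK$ and $h\Phi(\bar\mu)\le(1-\gamma)cK$, which gives the last three inequalities. The first follows from $\gamma\mu^\circ h\omega_{\bar\mu}/\pi\le h\Phi(\mu^\circ)\le2\gamma^2\mu^\circ$.

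In both cases $2\gamma\mu^\circ\le\eta E/2$, so $\bar\mu\ge(1-\beta)\mu^\circ/2$.

*Raising the level.* Let $\frac1{1-\beta}\le\mu\le\bar\mu$. We check that Lemma III.2 applies. For $\mu\ge1/\gamma$, this follows from (9). For $\mu<1/\gamma$, convexity gives $(\bar\mu-\mu)h\omega_\mu/\pi\le\beta\bar\mu$. Since $\bar\mu$ is large, $h\omega_\mu\le(1+\beta)\pi/2<\pi-1/\mu$.

Run (3a) at level $\mu$ on estimates with errors at most $e^{-\mu}$. By (5), (6) and (9), the new estimate has error at most

$$e^{-\mu}\Big[\frac{3L}{2m}C_1^2(1+\mu)^{2d+4}e^{-(1-2\beta)\mu}+2\rho^{-3}C_1(1+\mu^\circ)^{d+2}e^{-\gamma^3\mu^\circ}\Big]. \tag{10}$$

The first term in brackets is at most $1/(2e)$ for all $\mu\ge\mu_0:=C'\tilde D$. Here $C'$ depends only on $\beta$ and $\max\{1,L/m\}$, and we also require $\mu_0\ge\frac1{1-\beta}$. For large $C$, the second term is at most $1/(2e)$, and also $\bar\mu\ge\mu_0$ and $K\ge4$.

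By induction, all new estimates have error at most $e^{-\mu-1}$. After finitely many samples they fill the memory of the predictor of level $\min\{\mu+1,\bar\mu\}$, and the agents switch to it. In this way they pass from level $\mu_0$ to level $\bar\mu$.

*Start-up.* It remains to produce arbitrarily many consecutive estimates with error at most $e^{-\mu_0}$.

Let $L_0=me^{-\mu_0}/3$, with $\mu_0$ evaluated for $L\le m$. If $L\le L_0$, the agents sample at the origin, so $e_s\le1$. Then (5) and $cK\ge\gamma^3\mu^\circ$ give the required accuracy for large $C$.

Under the other alternative in (8), they take one gradient step of size $2/(l+m)$ every $d+1$ sampling periods. This needs one sample and two sweeps. The errors satisfy

$$e_{\rm next}\le\frac{\kappa-1}{\kappa+1}\,e+(d+1)M_1\delta.$$

After a finite time, the common iterate stays within $(\kappa+2)(d+1)M_1\delta$ of $x^\star(t)$. This is at most $e^{-\mu_0}$ if $\delta_0$ is small, so the iterates serve as the initial estimates.

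No switching time depends on $n$ or on the costs. At the final level the error is at most

$$P(\bar\mu)\le C_1(1+\mu^\circ)^{d+2}e^{-(1-\eta/2)E}\le e^{-(1-\eta)E}.\qquad∎$$

We turn to the converse. Given a total cost $f$, put $f^i=\frac m2\|x\|^2$ for $i\ge2$ and $f^1=Nf-(N-1)\frac m2\|x\|^2$. These local costs are strongly convex. Only the oracle of agent 1 is informative, and it is equivalent to an oracle for $f$. The arguments below therefore hold on every graph, even with unlimited communication.

We need a determinant identity. Let $\mathsf S$ be the forward shift on $\ell^2(\mathbb Z_{\ge0};\mathbb R^p)$. For $\lambda\in(0,1)$ and $\xi\in\mathbb R^p$, put $k(\xi)=\sqrt{1-\lambda^2}\,(\xi,\lambda\xi,\lambda^2\xi,\dots)$.

**Lemma III.3.** *Let $V$ be a finite-dimensional space of finitely supported sequences with $\mathsf S^\top V\subset V$. Define the symmetric matrix $G$ by $\xi^\top G\xi=\operatorname{dist}(k(\xi),V)^2$. Then $\det G=\lambda^{2\dim V}$.*

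*Proof.* In an orthonormal basis of $V$, let $Z$ represent $\mathsf S^\top$ and let $R$ represent evaluation at index zero. Then $Z$ is nilpotent and $Z^\top Z+R^\top R=I$. The $j$-th block of $v\in V$ is $RZ^jv$, so

$$G=I-(1-\lambda^2)R(I-\lambda Z)^{-1}(I-\lambda Z)^{-\top}R^\top.$$

Sylvester's identity and $\det(I-\lambda Z)=1$ give

$$\det G=\det\big[(I-\lambda Z)^\top(I-\lambda Z)-(1-\lambda^2)R^\top R\big].$$

The matrix in brackets equals $(\lambda I-Z)^\top(\lambda I-Z)$, whose determinant is $\lambda^{2\dim V}$. ∎

Let $\bar w(\nu)$ be the mean of $w$ on $[0,\nu]$. The next lemma accounts for the limited number of products.

**Lemma III.4.** *Let $\eta>0$, $\theta\in(0,1]$ and $\nu=\pi\theta/\delta$, with $w(\nu)<\infty$. For every $L\ge0$,*

$$\log(1/\varepsilon^\star)\le\bar w(\nu)+(1+\eta)(1/\theta-1)c\bar k+C(m,l,\eta).$$

*Proof.* By continuity we may assume $\theta<1$. Let $\varepsilon$ be achievable from time $T_0$. Choose $m<m'<l'<l$ such that the constants $\rho',c'$ associated with $l'/m'$ satisfy $c'\le(1+\eta)c$. Below, $C$ depends only on $m,l,\eta$.

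*A cost with constant Hessian.* For a large integer $T$, put $p=2\lfloor\theta T/2\rfloor$ and $\nu_j=2\pi j/(T\delta)$ for $1\le j\le p/2$. Define the unit vector

$$\psi(t)=\sqrt{2/p}\,(\cos\nu_jt,\ \sin\nu_jt)_{j}\in\mathbb R^p.$$

Then $\sum_{s=0}^{T-1}\psi(t_s)\psi(t_s)^\top=(T/p)I$. Let $W$ be diagonal, with $e^{-w(\nu_j)}$ in the two positions of frequency $\nu_j$. Then $\|W\psi^{(r)}(t)\|\le M_r$. The mean $\bar w_T$ of the numbers $w(\nu_j)$ tends to $\bar w(\nu)$ as $T\to\infty$.

Put $Q=\bar kT+2$, $\alpha=(l'+m')/2$ and $b=(l'-m')/4$. Let $\mathsf J$ be the $Q\times Q$ tridiagonal matrix with off-diagonal entries $-b$ and diagonal $(\alpha,\dots,\alpha,\alpha-b\rho')$. By Gershgorin's theorem, its spectrum lies in $[m',l']$. On $\mathbb R^n=\mathbb R^{Qp}\oplus\mathbb R^{(\bar k+1)T+1}$, set

$$H=(\mathsf J\otimes I_p)\oplus\alpha I,\qquad x_0(t)=\tfrac12k_Q(W\psi(t))\oplus0,$$

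where $k_Q$ consists of the first $Q$ blocks of $k$, with $\lambda=\rho'$. Since $\alpha=b(\rho'+1/\rho')$, the vector $Hx_0(t)$ is supported on block zero. The cost $\frac12(x-x_0(t))^\top H(x-x_0(t))$ is admissible, and so is each of its rotations.

*The resisting oracle.* We choose the rotation $O$ during the first $T$ periods. It is defined isometrically on a growing subspace $V$, which is initially block zero.

Whenever agent 1 chooses a sample point, a vector to multiply, or a state $x^1(t_s)$, we ensure that this vector lies in $OV$. If it does not, we add to $V$ an unused coordinate vector of the second summand and map it to the new direction. For an oracle operation at $Ov$, we also add $Hv$ to $V$ and extend $O$ isometrically. This determines the answer, because $Hx_0$ and $H\dot x_0$ lie in $V$. At the end we extend $O$ to $\mathbb R^n$, and we work in coordinates in which $O=I$.

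At every stage $V=V_1\oplus V_2$ splits along the two summands. The space $V_1$ remains invariant under $\mathsf S^\top$. Indeed, for $v\in V_1$, adding $Hv$ is the same as adding $\mathsf Sv$, and $\mathsf S^\top\mathsf Sv=v$. Finally, $\dim V_1\le p+\bar kT$, and $V_1$ is supported on blocks $0,\dots,Q-2$.

The matrix $G$ of Lemma III.3 for $V_1$ therefore satisfies $G\succeq\rho'^{\,2Q-2}I$. The corresponding matrix for $k_Q$ is $G_Q=G-\rho'^{\,2Q}I\succeq(1-\rho'^2)G$. Hence

$$\log\det G_Q\ge-2c'\bar kT-Cp.$$

Let $z_s$ be the component of $x_0(t_s)$ orthogonal to $V$. Then $\|z_s\|^2=\frac14\psi(t_s)^\top WG_QW\psi(t_s)>0$. For $X\succ0$ and a unit vector $v$, Jensen's inequality gives

$$\log(v^\top Xv)\ge v^\top(\log X)v. \tag{11}$$

Apply this with $v=\psi(t_s)$ and sum over $s$:

$$\frac1T\sum_s\log\|z_s\|\ge\frac1{2p}\log\det\frac{WG_QW}4\ge-\bar w_T-\frac Tpc'\bar k-C. \tag{12}$$

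Since $x^1(t_s)\in V$, we also have $\|z_s\|\le\varepsilon$ whenever $t_s\ge T_0$.

*A hidden perturbation.* Put $\sigma_s=\|z_s\|\min\{m'-m,\,l-l'\}/(2l)$ and $\Sigma=\operatorname{diag}(\sigma_s)$. Let $\Psi$ have rows $\sqrt{p/T}\,\psi(t_s)^\top$, so that its columns are orthonormal. Let $P_s$ be the distance from row $s$ of $[\frac12\Psi W,\ \Sigma]$ to the span of the earlier rows. Clearly $P_s\le1$. We claim that

$$P_s\le2\varepsilon\quad\text{whenever }t_s\ge T_0. \tag{13}$$

Take a unit vector $(\zeta,\zeta')$ that is orthogonal to the earlier rows and has inner product $P_s$ with row $s$. The function $\phi(t)=\frac12\sqrt{p/T}\,\psi(t)^\top W\zeta$ satisfies

$$|\phi^{(r)}|\le M_r/2,\qquad|\phi(t_j)|\le\sigma_j\ \ (j<s),\qquad\phi(t_s)\ge P_s-\sigma_s.$$

Let $e$ be an unused coordinate vector of the second summand. Then $x'=x_0+\phi e$ satisfies Assumption III.2.

For $j<s$, a scaled reflection of the plane $\operatorname{span}\{z_j,e\}$, extended by zero, gives a symmetric matrix $\Delta_j$ with

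$$\Delta_j(z_j+\phi(t_j)e)=-\alpha\phi(t_j)e,\qquad\|\Delta_j\|\le\alpha\sigma_j/\|z_j\|.$$

This plane is orthogonal to $V$. So $H_j=H+\Delta_j$ agrees with $H$ on $V$, has spectrum in $(m,l)$, and satisfies $H_jx'(t_j)=Hx_0(t_j)$.

If agent 1 sampled at $v_j\in V$ at time $t_j$, then $v_j\ne x'(t_j)$, because $z_j\ne0$. We can therefore choose a symmetric $\dot H_j$ with

$$\dot H_j(v_j-x'(t_j))=H_j\dot x'(t_j)-H\dot x_0(t_j).$$

Interpolate these values and derivatives by a smooth symmetric path $H(t)$ with spectrum in $[m,l]$. This is possible because each $H_j$ lies in the interior of that convex set.

The admissible cost $\frac12(x-x'(t))^\top H(t)(x-x'(t))$ reproduces every oracle answer received by time $t_s$. It therefore yields the same state $x^1(t_s)\in V$. The error of this state along $e$ is $|\phi(t_s)|$. Thus $P_s\le\varepsilon+\sigma_s\le2\varepsilon$, which proves (13).

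*Comparing determinants.* Complete $\Psi$ to an orthogonal matrix $[\Psi,\Psi_\perp]$. Gram–Schmidt and a Schur complement give

$$\prod_sP_s^2=\det\big(\tfrac14\Psi W^2\Psi^\top+\Sigma^2\big)\ge\det\big(\tfrac14W^2\big)\det\big(\Psi_\perp^\top\Sigma^2\Psi_\perp\big).$$

Choose the columns of $\Psi_\perp$ so that the last matrix is diagonal, and apply (11) to each column. Every diagonal entry of $\Psi_\perp\Psi_\perp^\top$ equals $1-p/T$. So the last determinant is at least $\prod_s\sigma_s^{2(1-p/T)}$. With (12), this gives

$$\frac1T\sum_s\log P_s\ge-\bar w_T-\Big(\frac Tp-1\Big)c'\bar k-C.$$

Use (13) for $t_s\ge T_0$ and $P_s\le1$ for the other indices, and let $T\to\infty$. ∎

The second obstruction comes from the nonlinearity. It is present in dimension one and does not involve $\bar k$.

**Lemma III.5.** *Let $L>0$ and $\beta\in(\frac12,1)$. There is $C_2(m,l,L,\beta)\ge1$ with the following property. Suppose $\mu\ge C_2$, $\delta\omega_\mu\le\pi$ and $\delta\Phi(\mu)\ge\beta\mu$. Then for $n=1$ and every algorithm, some admissible cost gives*

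$$|x^1(t_s)-x^\star(t_s)|\ge\frac{e^{\delta\Phi(\mu)-\mu}}{140\mu}\qquad\text{for all }s\ge0.$$

*Proof.* Rescale time so that $\delta=1$. Let $F$ be the outer function of $u(\varphi)=(\mu-w(|\varphi|+1/\mu))_+$. Then $\bar u\ge\Phi(\mu)-1$. Define the real function

$$\psi(t)=\frac{e^{-\mu}}{2\pi}\int_{\{u>0\}}\tilde F(\varphi)e^{i\varphi t}d\varphi.$$

Since $F$ is analytic and $|\tilde F|=1$ where $u=0$,

$$|\psi(j)|\le e^{-\mu}\ \ (j=-1,-2,\dots),\qquad\psi(0)\ge e^{-\mu}(e^{\bar u}-1). \tag{14}$$

For numbers $\xi_j\in\{-1,0,1\}$ to be chosen, put

$$x^\star(t)=\frac1{2\pi\mu}\sum_{j\ge0}\xi_j\chi(t-j)\psi(t-j).$$

For each $\varphi$, the function $\frac1{2\pi\mu}\sum_j\xi_j\chi(t-j)e^{i\varphi(t-j)}$ is bounded by one and has spectrum within $1/\mu$ of $\varphi$. By Bernstein's inequality, its $r$-th derivative is at most $(|\varphi|+1/\mu)^r$. On $\{u>0\}$ we have $e^{-\mu}|\tilde F(\varphi)|=e^{-w(|\varphi|+1/\mu)}$. Integrating over $\varphi$ shows that $x^\star$ satisfies Assumption III.2.

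Let $y_s$ be the contribution of $\xi_0,\dots,\xi_s$ to $x^\star(s)$. By (14), $|y_s-x^\star(s)|\le e^{-\mu}$. The coefficient of $\xi_s$ in $y_s$ is $4P$, where for large $\mu$

$$P:=\frac{\psi(0)}{8\pi\mu}\ge\frac{e^{\Phi(\mu)-\mu}}{140\mu}.$$

Because $\beta>\frac12$, both $e^{-\mu}/P$ and $e^{-\mu}/P^2$ are as small as we wish when $C_2$ is large.

Choose a smooth $y(t)$ with $y(s)=y_s$, $\dot y(s)=0$ and $|y-x^\star|\le2e^{-\mu}$. Fix a smooth function $\Lambda$ supported in $[-1,1]$ with $\Lambda(0)=1$. With $\alpha=(m+l)/2$, define the cost by

$$\nabla_xf(x,t)=\alpha\Big[x-y(t)+\big(y(t)-x^\star(t)\big)\Lambda\Big(\frac{x-x^\star(t)}P\Big)\Big].$$

The gradient vanishes at $x^\star(t)$. Also $\nabla_{xx}f=\alpha+O(\alpha e^{-\mu}/P)$ and $\nabla_{xxx}f=O(\alpha e^{-\mu}/P^2)$. So the cost is admissible.

If $|x-y_s|\ge2P$, then $|x-x^\star(s)|>P$. A sample at such an $x$ has gradient $\alpha(x-y_s)$, mixed derivative $0$ and Hessian $\alpha$. These answers depend only on $\xi_0,\dots,\xi_s$.

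We now choose the $\xi_s$ inductively. The earlier answers determine both the sample point and the state of agent 1 at time $s$. The three possible values of $y_s$ are spaced $4P$ apart, so one of them is at distance at least $2P$ from both points. Choose that value. The induction then continues, and $|x^1(s)-x^\star(s)|>P$. ∎

Together, the two obstructions give formula (2).

**Theorem III.2.** *Let $\eta\in(0,1)$. Let $\beta\in(\frac12,1)$ if $L>0$, and $\beta=1$ if $L=0$. Under Assumptions III.1 and III.2, on every graph and even with unlimited communication,*

$$\log(1/\varepsilon^\star)\le(1+\eta)E(\beta)+C(m,l,L,\beta,\eta).$$

*Proof.* If $\delta\omega_0\ge\pi$, then $w=0$ on $[0,\pi/\delta]$, and Lemma III.4 with $\theta=1$ suffices.

Otherwise let $\mu^\circ$ be the largest $\mu$ that is feasible in (2) and satisfies $\delta\omega_\mu\le\pi$. Put $\theta=\delta\omega_{\mu^\circ}/\pi$ and $\bar w=\bar w(\omega_{\mu^\circ})$. Then $\delta\Phi(\mu^\circ)=\theta(\mu^\circ-\bar w)$, so

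$$E(\beta)\ge\mu^\circ-\delta\Phi(\mu^\circ)=\bar w+(1/\theta-1)\,\delta\Phi(\mu^\circ).$$

If $\theta=1$ or $\delta\Phi(\mu^\circ)=c\bar k$, Lemma III.4 gives the claim.

In the remaining case, the constraint $\delta\Phi(\mu)\le\beta\mu$ fails immediately above $\mu^\circ$. This cannot happen for $\beta=1$, because $\delta\omega_\mu\le\pi$ implies $\delta\Phi(\mu)\le\mu$. Hence $L>0$, and $\delta\Phi(\mu)\ge\beta\mu$ for all $\mu\ge\mu^\circ$.

If $\mu^\circ\ge C_2$, Lemma III.5 gives $\log(1/\varepsilon^\star)\le E(\beta)+\log(140\mu^\circ)$. This suffices, since $\mu^\circ\le E(\beta)/(1-\beta)$.

If $\mu^\circ<C_2$, we bound $\log(1/\varepsilon^\star)$ by a constant. When $\delta\omega_{C_2}\le\pi$, use Lemma III.5 with $\mu=C_2$. Otherwise $w(\pi/\delta)\le C_2$, and we use Lemma III.4 with $\theta=1$. ∎

Our final statement evaluates the bounds for two classes. The first contains the trajectories that extend analytically, with norm at most one, to the strip $|\operatorname{Im}t|<R$. The second consists of the trajectories of norm at most one with spectrum in $[-\Omega,\Omega]$.

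**Theorem III.3.** *Fix $m,l,L$ and any connected graph.*

*(a) Let $M_r=r!/R^r$. As $\delta\to0$, uniformly in $\bar k\ge1$,*

$$\log\frac1{\varepsilon^\star}=(1+o(1))\Big(\sqrt{\frac{2\pi Ra}\delta}-a\Big),\qquad a=\min\Big\{c\bar k,\ \frac{\pi R}{2\delta}\Big\}. \tag{15}$$

*(b) Let $M_r=\Omega^r$ and $\theta=\Omega\delta/\pi$. Suppose that $\theta<\frac12$ and (8) holds for some $\beta\in[\theta,\frac12)$, or that $\theta<1$ and $L=0$. Then*

$$\lim_{\bar k\to\infty}\frac1{\bar k}\log\frac1{\varepsilon^\star}=\Big(\frac1\theta-1\Big)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

*Moreover, in any dimension $n\le\bar k-3$, algorithm (3) with increasing levels achieves $\|x^i(t)-x^\star(t)\|\to0$, uniformly over admissible costs.*

*(c) Let $M_r=\Omega^r$, $\theta=\Omega\delta/\pi>\frac12$ and $L>0$. There is $\varepsilon_0(m,l,L,\theta)>0$ such that, for $n=1$, every $\bar k$ and every algorithm, some admissible cost gives $|x^1(t_s)-x^\star(t_s)|\ge\varepsilon_0$ for all $s$.*

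*Proof.* (a) Stirling's formula gives $w(\omega)=R\omega-O(\log(2+R\omega))$, so $\Phi(\mu)\sim\mu^2/(2\pi R)$. Hence, uniformly in $\bar k$,

$$E(\beta)\sim\mu-\frac{\delta\mu^2}{2\pi R},\qquad\text{where }\mu=\min\Big\{\sqrt{\frac{2\pi Rc\bar k}\delta},\ \frac{2\beta\pi R}\delta,\ \frac{\pi R}\delta\Big\}.$$

This tends to infinity, and (8) holds for small $\delta$. Apply Theorems III.1 and III.2. Then let $\eta\to0$, and let $\beta\uparrow\frac12$ in Theorem III.1.

(b) Here $\omega_\mu=\Omega$ and $\delta\Phi(\mu)=\theta\mu$. So $E(\beta)=(1/\theta-1)c\bar k$ for every $\beta\ge\theta$. Condition (8) does not depend on $\eta$, and the limit follows from the two theorems.

For $\bar k\ge n+3$, take $q=1$ and use conjugate gradients in Lemma III.1. The term containing $\rho$ then disappears from (10) and from the start-up estimate. Lemma III.2 applies at every level $\mu\ge\mu_0$. The level can therefore be raised indefinitely, and $P(\mu)\to0$.

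(c) By passing to a smaller bandwidth, we may assume $\frac12<\theta<1$. Apply Lemma III.5 with $\beta=\theta$ and $\mu=C_2$. ∎

Part (b) needs some condition like (8). For any $\theta\in(0,1)$, the construction in Lemma III.5 still makes $e^{-\mu}/P$ small at a large fixed $\mu$. Its cost is then admissible once $L$ is large enough, and the error stays bounded away from zero. The exact tracking in (b) is also consistent with the internal model principle [3]: the agents know the bandwidth but not the frequencies, and their memory grows with time.

## IV. NUMERICAL EXAMPLE

The numbers in this section are evaluations of the formulas above, not simulations.

The example in [1] has five agents with costs $f^i(x,t)=ix^2+\sin(0.05\,it)\,x$ and period $\delta=0.1$. Its minimizer is $x^\star(t)=-\frac1{30}\sum_{i=1}^5\sin(0.05\,it)$. Thus $n=1$, $L=0$, $\Omega=0.25$ and $\theta\approx0.008$. By Theorem III.3(b), four rounds per period suffice to drive the error to zero. The runs reported in [1] retain an oscillating error with five and ten rounds.

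For an analytic class, take $R=1$, $\kappa=100$ and $\delta=0.01$, so that $c\approx0.2007$. The leading term of (15) is as follows.

| $\bar k$ | 1 | 2 | 5 | 10 | 100 | $\ge783$ |
|---|---|---|---|---|---|---|
| Leading term of $\log(1/\varepsilon^\star)$ | 11.0 | 15.5 | 24.1 | 33.5 | 92.2 | 157.1 |

The term first grows like $\sqrt{\bar k}$ and then saturates at a value set by the sampling period. It is the same for every connected graph. The table omits lower-order terms, which depend on the diameter and may be substantial at this value of $\delta$.

## V. CONCLUSION

We gave upper and lower bounds on the tracking exponent of deterministic algorithms that use sampled derivatives, Hessian–vector products and vector messages. They agree to leading order in the analytic and band-limited regimes of Theorem III.3, where every fixed connected network does as well as a centralized solver. For band-limited trajectories and small positive $L$, the critical sampling rate for exact tracking is twice the Nyquist rate.

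The case $\theta=\frac12$ remains open. So does the optimal constant when the bounds $m$ and $l$ are imposed on each local cost. The lower bound on products uses dimensions that grow with the horizon, and we have not treated measurement noise or rounding.

## REFERENCES

[1] A.-S. Esteki and S. S. Kia, "Distributed unconstrained optimization with time-varying cost functions," arXiv:2212.09472, 2022.

[2] S. Rahili and W. Ren, "Distributed continuous-time convex optimization with time-varying cost functions," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," *IEEE Trans. Automatic Control*, vol. 71, 2026.

[4] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Processing*, vol. 64, 2016.

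[5] A. Simonetto, A. Koppel, A. Mokhtari, G. Leus, and A. Ribeiro, "Decentralized prediction-correction methods for networked time-varying convex optimization," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[6] T. Kamijima, N. Marumo, and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv:2504.05798, 2025.

[7] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[8] A. X. Wu, I. R. Petersen, and I. Shames, "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking," arXiv:2508.21335, 2025.

[9] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512, 2025.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

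[11] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

[12] N. Dokuchaev, "On predictors for band-limited and high-frequency time series," arXiv:1112.0100, 2011.

[13] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[14] D. Peleg, *Distributed Computing: A Locality-Sensitive Approach*. SIAM, 2000.

[15] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *J. Machine Learning Research*, vol. 13, 2012.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[18] N. I. Achieser, *Theory of Approximation*. Ungar, 1956.

[19] L. Hörmander, "A new proof and a generalization of an inequality of Bohr," *Math. Scand.*, vol. 2, 1954.

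[20] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[21] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.
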